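# Anisotropic regularization and Pareto minimal solutions of box variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $f$ be a continuous $\mathbf P_0$-function on $R^n$ and $K$ a box. We study the set $L$ of limits of anisotropically regularized solutions of $\mathrm{BVI}(f,K)$ as the $n$ parameters tend to zero independently. Solutions are compared by the absolute values of their coordinates. Every point of $L$ is shown to be weak Pareto minimal in a sharpened sense, for every box and without an interiority assumption. If $f$ is column sufficient, then $L$ contains every Pareto minimal solution. For $f(x)=Mx+q$, we characterize the $\mathbf P_0$-matrices for which all limits are Pareto minimal for all $q$ and $K$, and we prove that $L$ equals the Pareto set for all $q$ and $K$ exactly when $M$ is sufficient. Equality also holds when $f$ is monotone and either piecewise affine or real analytic on $R^n$, but it can fail for monotone $C^\infty$-functions. These results improve the main theorem of Sznajder (2003).

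*Keywords:* Box variational inequality problem; Anisotropic regularization; Pareto minimal element; Sufficient matrix

## 1. Introduction

Let $f:R^n\to R^n$ be continuous and let $K=K_1\times\cdots\times K_n$ be a box, that is, a product of nonempty closed intervals. The box variational inequality problem $\mathrm{BVI}(f,K)$ asks for $x^*\in K$ with
$$\langle f(x^*),x-x^*\rangle\ge 0\quad\text{for all }x\in K.$$
Its solution set is written $\mathrm{SOL}(f,K)$. The choice $K=R^n_+$ gives the nonlinear complementarity problem (NCP). Our standing assumption is that $f$ is a $\mathbf P_0$-function: whenever $x\ne y$, some index $i$ satisfies
$$x_i\neq y_i\quad\text{and}\quad (x_i-y_i)[f_i(x)-f_i(y)]\ge0 .$$

Tikhonov regularization replaces $f(x)$ by $f(x)+\varepsilon x$ and lets $\varepsilon\downarrow0$. For a solvable monotone NCP it selects the least norm solution (Subramanian [12]). For $\mathbf P_0$-problems with a nonempty bounded solution set, Facchinei and Kanzow [6] and Ravindran and Gowda [10] proved that the regularized solutions approach that set. Sznajder and Gowda [14] showed that every accumulation point is a weak Pareto minimal solution of the NCP. Facchinei and Pang [7] treated convergence for subanalytic data, and Tseng [15] studied limit points for more general regularizing maps. Zhao and Li [17] obtained a related result for a homotopy trajectory in the semimonotone case. They also showed that for $\mathbf P_*$-problems their trajectory converges to the least solution when there is one.

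Sznajder [13] introduced anisotropic regularization, in which each coordinate has its own parameter. His Theorem 4.1 asserts weak Pareto minimality of a limit $x^*$ when each $K_i$ is bounded on at least one side and the regularized solutions lie in $\operatorname{int}K$. The latter hypothesis forces $f(x^*)=0$.

In this paper we remove both hypotheses and sharpen the conclusion. Our main concern is with two further questions: when is every limit Pareto minimal, and when is every Pareto minimal solution a limit? Quantified over all boxes and translates of $f$, the second property turns out to be equivalent to column sufficiency of $f$. For affine $f$, the first is equivalent to row sufficiency of an explicit principal submatrix. For nonlinear $f$ we give only sufficient conditions for the first property.

As a result, the limit set is exactly the Pareto set for affine problems with a sufficient matrix, and for monotone problems that are piecewise affine or real analytic. When such a problem is solvable, the existence of limits need not be assumed.

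## 2. Preliminaries

Absolute values, signs and inequalities of vectors are understood componentwise, and $\mathbf e$ is the vector of ones. A point $x\in K$ solves $\mathrm{BVI}(f,K)$ if and only if, for each $i$,
$$f_i(x)(t-x_i)\ge0\quad\text{for all }t\in K_i. \tag{2.1}$$
It suffices to check this for $t\in K_i$ near $x_i$. Any two solutions $x,y$ satisfy
$$(x_i-y_i)f_i(x)\le 0\le (x_i-y_i)f_i(y)\quad\text{for all } i. \tag{2.2}$$

**Definition 2.1.** Let $S\subseteq K$, and let $p$ be the point of $K$ nearest to the origin.

(a) $\mathrm{Par}(S)$ is the set of $x\in S$ for which no $y\in S$ satisfies $|y|\le|x|$ and $|y|\ne|x|$. Its elements are called *Pareto minimal*.

(b) $W(S)$ is the set of $x\in S$ such that, for every $y\in S\setminus\{x\}$, there is an index $i$ for which $y_i\ne p_i$ and $x_i$ lies in the closed interval with endpoints $0$ and $y_i$.

Every $x\in W(S)$ is *weak Pareto minimal*, meaning that no $y\in S$ has $|y|<|x|$. The converse fails. For $K=R^2_+$, all points of $S=\{0\}\times[1,2]$ are weak Pareto minimal, while $W(S)=\{(0,1)\}$. On $R^n_+$, our notions of Pareto and weak Pareto minimality are the usual ones.

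**Definition 2.2.** A function $f$ is *column sufficient* if, for all $x,y$,
$$(x_i-y_i)[f_i(x)-f_i(y)]\le0\ \ \forall i\quad\Longrightarrow\quad (x_i-y_i)[f_i(x)-f_i(y)]=0\ \ \forall i .$$
A matrix $M$ is column sufficient if $x\mapsto Mx$ is. It is *row sufficient* if $M^T$ is column sufficient, and *sufficient* if it has both properties.

Monotone functions and $\mathbf P_*$-functions are column sufficient. The matrix classes are due to Cottle, Pang and Venkateswaran [5]. They are preserved by taking principal submatrices and by $M\mapsto DMD$, where $D$ is diagonal with diagonal entries $\pm1$.

Recall also that $x\mapsto Mx$ is a $\mathbf P_0$-function exactly when $M$ is a $\mathbf P_0$-matrix, i.e., has nonnegative principal minors. Adding a nonnegative diagonal matrix preserves this property [4].

**Theorem 2.3** ([4,5]). *A row sufficient matrix $M$ is a $\mathbf P_0$-matrix. Moreover, if the system $z\ge0$, $Mz+q\ge0$ is feasible, it has a solution with $\langle z,Mz+q\rangle=0$.*

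**Definition 2.4.** Delete from $M$ a zero row together with the column of the same index. Repeat this in the remaining matrix until no zero row is left. The resulting principal submatrix $M_{\gamma\gamma}$ is the *core* of $M$.

The set $\gamma$ is the largest index set whose principal submatrix has no zero row, so the order of the deletions is immaterial. An empty core counts as row sufficient.

We call a continuous function *piecewise affine* if $R^n$ is a finite union of polyhedra on each of which it is affine. We shall use two more standard facts.

- If $f$ is continuous and monotone, then $\mathrm{SOL}(f,K)$ is convex [8].
- If $Q\subseteq R^n\times R^n$ is a polyhedron and $Z=\{x:(x,0)\in Q\}$ is nonempty, then there is a constant $C$ with $\operatorname{dist}(x,Z)\le C\|s\|$ for all $(x,s)\in Q$. This is a case of Hoffman's bound [9].

## 3. Properties of the anisotropic limit set

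Throughout, $g(x,\varepsilon)=(g_1(x_1,\varepsilon_1),\dots,g_n(x_n,\varepsilon_n))$, $\varepsilon\in R^n_{++}$, is a fixed function satisfying condition $(\kappa)$ of [13]. This means that each $g_i$ is continuous on $R\times(0,\infty)$, that $g_i(\cdot,\eta)$ is a strictly increasing bijection of $R$ vanishing at $0$, and that
$$g_i(t,\eta)\to0\quad\text{as }(t,\eta)\to(t^*,0),\quad\text{for every }t^*\in R.$$
The basic example is $g_i(t,\eta)=\eta t$.

Put $f_{\varepsilon,g}=f+g(\cdot,\varepsilon)$. For every continuous $\mathbf P_0$-function $f$ and every box $K$, the problem $\mathrm{BVI}(f_{\varepsilon,g},K)$ has a unique solution $x(\varepsilon)$ [13, Corollary 3.4].

**Definition 3.1.** Let $X_\delta=\{x(\varepsilon):\varepsilon\in(0,\delta]^n\}$. The *limit set* is
$$L(f,K)=\bigcap_{\delta>0}\overline{X_\delta}.$$
It is closed and consists of all limits of sequences $x(\varepsilon^k)$ with $\varepsilon^k\to0$.

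We also let $A(f,K)$ be the set of points $x^*$ for which there are sequences with
$$x^k\to x^*,\qquad s^k\to0,\qquad x^k\in\mathrm{SOL}(f+s^k,K),\qquad \operatorname{sign}s^k=\operatorname{sign}x^k. \tag{3.1}$$
Taking $s^k=g(x(\varepsilon^k),\varepsilon^k)$ for the first inclusion, and passing to the limit in (2.1) for the second, we obtain
$$L(f,K)\subseteq A(f,K)\subseteq\mathrm{SOL}(f,K).$$

**Proposition 3.2.** *Assume (3.1). Let $y\in\mathrm{SOL}(f,K)$ satisfy $|y|\le|x^*|$, and put $d=x^*-y$. For all large $k$ and all $i$:*

(i) $f_i(x^*)(x_i^k-x_i^*)=0$;

(ii) *if $d_i\ne0$, then $d_if_i(x^k)<0$.*

**Proof.** If $f_i(x^*)\neq0$, then $f_i(x^k)+s_i^k$ eventually has the same sign. By (2.1), $x_i^k$ and $x_i^*$ are then the same endpoint of $K_i$. This proves (i).

If $d_i\ne0$, then $|y_i|\le|x_i^*|$ gives $d_ix_i^*>0$. Hence $x_i^k$, $s_i^k$ and $x_i^k-y_i$ eventually have the sign of $d_i$. Applying (2.1) to $f+s^k$ with $t=y_i$ yields $d_if_i(x^k)\le-d_is_i^k<0$. $\square$

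The next result produces limit points by using the independence of the parameters.

**Proposition 3.3.** *Let $z^k\in K$, $z^k\to z$, and $I\subseteq\{1,\dots,n\}$. Suppose that*

(i) *for $i\in I$, we have $z_i\ne0$, $f_i(z)=0$, and $z_i^kf_i(z^k)<0$ for large $k$;*

(ii) *for $i\notin I$, there are positive numbers $\eta_i^k\to0$ such that, for large $k$,*
$$[f_i(z^k)+g_i(z_i^k,\eta_i^k)](t-z_i^k)\ge0\quad\text{for all }t\in K_i.$$

*Then $z\in L(f,K)$.*

**Proof.** Fix $\delta>0$ and let $i\in I$. Since $f_i(z^k)\to0$ and $g_i(z_i^k,\delta)\to g_i(z_i,\delta)\ne0$, we have $0<|f_i(z^k)|<|g_i(z_i^k,\delta)|$ for large $k$. The continuous function $g_i(z_i^k,\cdot)$ has the sign of $-f_i(z^k)$ and tends to $0$ at $0$. Thus
$$g_i(z_i^k,\varepsilon_i^k)=-f_i(z^k)\quad\text{for some }\varepsilon_i^k\in(0,\delta).$$
For $i\notin I$, put $\varepsilon_i^k=\eta_i^k$. By (2.1), $z^k=x(\varepsilon^k)\in X_\delta$ for large $k$. Therefore $z\in\overline{X_\delta}$. $\square$

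**Proposition 3.4.** *The map $\varepsilon\mapsto x(\varepsilon)$ is continuous on $R^n_{++}$. In particular, each $X_\delta$ is connected.*

**Proof.** Let $\varepsilon^k\to\varepsilon\in R^n_{++}$. Let $z^k$ solve $\mathrm{BVI}(f_{\varepsilon^k,g},B)$ on the compact box $B=\{x\in K:\|x-x(\varepsilon)\|_\infty\le1\}$. Every accumulation point of $z^k$ solves $\mathrm{BVI}(f_{\varepsilon,g},B)$, whose only solution is $x(\varepsilon)$. So $z^k\to x(\varepsilon)$. As (2.1) is a local condition, $z^k=x(\varepsilon^k)$ for large $k$. $\square$

## 4. Pareto minimal property

Write $P(f,K)=\mathrm{Par}(\mathrm{SOL}(f,K))$. Our main theorem compares this set with the limit set.

**Theorem 4.1.** *Let $f$ be a continuous $\mathbf P_0$-function on $R^n$, and fix any $g$ satisfying $(\kappa)$.*

(a) *For every box $K$, $L(f,K)\subseteq W(\mathrm{SOL}(f,K))$.*

(b) *If $f$ is column sufficient, then $P(f,K)\subseteq L(f,K)$ for every box $K$. If it is not, this inclusion fails for some translate $x\mapsto f(x+c)+q$ and some bounded box.*

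(c) *Let $M$ be a $\mathbf P_0$-matrix. If its core is row sufficient, then $L(f,K)\subseteq P(f,K)$ for every $f(x)=Mx+q$ and every box $K$. If it is not, this inclusion fails for some $q$ and some bounded box.*

(d) *If $f$ is monotone and either piecewise affine or real analytic on $R^n$, then $L(f,K)=P(f,K)$ for every box $K$.*

**Remark.** The conclusion of [13, Theorem 4.1] is written as $(x^*-\operatorname{int}K)\cap\mathrm{SOL}(f,K)=\emptyset$. If $K$ lies in a closed orthant, this follows from (a), because $y\in K$ and $x^*-y\in\operatorname{int}K$ imply $|y|<|x^*|$.

For other boxes that formulation can fail. With $K=[-1,\infty)$ and $f=0$, we have $x(\varepsilon)=0\in\operatorname{int}K$, yet the solution $-1/2$ lies in $0-\operatorname{int}K$. The reason is that the translation used in [13, Lemma 4.2] does not preserve $g_i(0,\eta)=0$. Definition 2.1 gives a formulation valid for all boxes.

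The proof uses two lemmas. The first is a test for row sufficiency; for related criteria, see [1,3,16].

**Lemma 4.2.** *Let $M$ be a $\mathbf P_0$-matrix.*

(a) *If $M$ is row sufficient, there are no vectors $d\ne0$ and $u$ such that, for all $i$,*
$$d_i(Md)_i\le0,\qquad d_i(Mu)_i>0\ \text{ if }d_i\ne0,\qquad u_i(Md)_i\ge0\ \text{ if }d_i=0. \tag{4.1}$$

(b) *If $M$ is not row sufficient, there are $d\neq0$ and $u$ such that $d_i(Md)_i=u_i(Md)_i=0$ for all $i$, and $d_i(Mu)_i<0$ whenever $d_i\ne0$.*

**Proof.** Part (a). Suppose (4.1) holds, and let $\beta$ be the support of $d$. Replacing $M,d,u$ by $DMD,Dd,Du$ for a suitable diagonal sign matrix $D$, we may assume that $d\ge0$ and that $u_i\ge0$, $(Md)_i\ge0$ for $i\notin\beta$.

Let $\beta_0=\{i\in\beta:(Md)_i=0\}$, and choose $b>0$ with $z^0=u+bd\ge0$. Define
$$q_i=-(Mu)_i<0\quad(i\in\beta_0),\qquad q_i=1+|(Mz^0)_i|\quad(i\notin\beta_0).$$
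Then $Mz^0+q\ge0$. Theorem 2.3 gives $z\ge0$ with $Mz+q\ge0$ and $\langle z,Mz+q\rangle=0$.

Put $r=z-td$ with $t$ large, so that $r_i<0$ on $\beta$.

- For $i\in\beta_0$, we have $(Mr)_i=(Mz)_i\ge-q_i>0$.
- For $i\in\beta\setminus\beta_0$, we have $(Md)_i<0$, so $(Mr)_i>0$ for large $t$.
- If $i\notin\beta$ and $r_i\ne0$, then $r_i=z_i>0$ and $(Mr)_i=-q_i-t(Md)_i<0$.

Thus $r\ne0$ and $r_i(Mr)_i<0$ whenever $r_i\ne0$. This contradicts the $\mathbf P_0$-property.

Part (b). Among the vectors $v$ with $v_i(M^Tv)_i\le0$ for all $i$ and at least one strict inequality, choose one of minimal support $\tau$. For $i\in\tau$, put $\lambda_i=-(M^Tv)_i/v_i\ge0$, and fix $j\in\tau$ with $\lambda_j>0$. The matrix
$$N=M_{\tau\tau}+\operatorname{diag}(\lambda)$$
satisfies $N^Tv_\tau=0$.

We claim that $v_\tau$ spans $\ker N^T$. Otherwise this kernel contains some $w\ne0$ with $w_j=0$. For a suitable $t$, the vector $v'=v_\tau+tw$, extended by zeros, has smaller support than $v$. It satisfies $v'_j\neq0$ and $v'_i(M^Tv')_i=-\lambda_i(v_i')^2$ on $\tau$, contrary to minimality.

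Consequently, the range of $N$ is $v_\tau^\perp$, the kernel of $N$ is spanned by some $d\neq0$, and $\operatorname{adj}N$ is a nonzero multiple of $dv_\tau^T$.

Suppose $\lambda_i>0$. When $\lambda_i$ alone is varied, $\det N$ is an affine function that is nonnegative on $[0,\infty)$ and vanishes at a positive point. Its slope $(\operatorname{adj}N)_{ii}$ is therefore zero, so $d_i=0$. It follows that $d_j=0$ and $M_{\tau\tau}d=Nd=0$.

Since $v_j\ne0$, some vector in $v_\tau^\perp$ agrees with $-d$ outside the index $j$. Write it as $Nu$. If $d_i\ne0$, then $\lambda_i=0$, and so $(M_{\tau\tau}u)_i=-d_i$. Extending $d$ and $u$ by zeros gives the required vectors. $\square$

The second lemma is an operator counterpart of the familiar fact that a convex function which is affine along one line is affine along all parallel lines [11, Section 8].

**Lemma 4.3.** *Let $f$ be continuous and monotone on $R^n$. If $\langle f(x+td),d\rangle$ is constant for $t\in R$, then $h(t)=f(x+td)$ is affine in $t$.*

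**Proof.** Put $\psi(w)=\langle f(x+w)-f(x),d\rangle$. Monotonicity at the points $x+w$ and $x+td$ gives
$$\langle h(t),w\rangle\le\langle f(x+w),w\rangle-t\psi(w)\quad\text{for all }w,t. \tag{4.2}$$
Taking for $w$ the coordinate vectors and their negatives, we find $\|h(t)\|=O(1+|t|)$.

Let $m_\pm$ be accumulation points of $h(t)/t$ as $t\to\pm\infty$. By (4.2),
$$\langle m_+,w\rangle\le-\psi(w)\le\langle m_-,w\rangle\quad\text{for all }w.$$
Hence $m_+=m_-=:m$ and $\psi(w)=-\langle m,w\rangle$. Now (4.2) reads $\langle h(t)-tm,w\rangle\le\langle f(x+w),w\rangle$. Replace $w$ by $sw$, divide by $s$, and let $s\downarrow0$. Since $w$ is arbitrary, $h(t)=f(x)+tm$. $\square$

**Proof of Theorem 4.1.**

*Part (a).* We refine the comparison argument of [13,14]. Let $x^k=x(\varepsilon^k)\to x^*$, and let $y\ne x^*$ be a solution. By the $\mathbf P_0$-property, along a subsequence there is a fixed $i$ with $x_i^k\ne y_i$ and $(x_i^k-y_i)[f_i(x^k)-f_i(y)]\ge0$. Using (2.1) for both problems, we get
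$$(x_i^k-y_i)g_i(x_i^k,\varepsilon_i^k)\le-(x_i^k-y_i)f_i(x^k)\le-(x_i^k-y_i)f_i(y)\le0 .$$
Thus $x_i^k(x_i^k-y_i)\le0$. So $x_i^k$ lies between $0$ and $y_i$, and the same is true of $x_i^*$. Also $|p_i|\le|x_i^k|<|y_i|$, whence $y_i\ne p_i$.

*Part (b), sufficiency.* Let $y\in P(f,K)$ and $r>0$. Consider the compact box $B$ with sides
$$B_i=K_i\cap J_i,\qquad J_i=[\min(0,y_i)-r,\ \max(0,y_i)+r].$$
Take $\eta^k\to0$ in $R^n_{++}$, and let $z^k$ solve $\mathrm{BVI}(f_{\eta^k,g},B)$. Passing to a subsequence, we have $z^k\to z$. Both $z$ and $y$ solve $\mathrm{BVI}(f,B)$. By (2.2) and column sufficiency,
$$(z_i-y_i)f_i(z)=0\quad\text{for all }i. \tag{4.3}$$

Let $I$ be the set of indices for which $z_i$ is an endpoint of $J_i$. For $i\in I$, the numbers $z_i$ and $z_i-y_i$ are nonzero and have the same sign, and (4.3) gives $f_i(z)=0$. For large $k$, the numbers $z_i^k$ and $z_i^k-y_i$ also have that sign. Condition (2.1) on $B$ with $t=y_i$ then gives
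$$z_i^kf_i(z^k)\le-z_i^kg_i(z_i^k,\eta_i^k)<0 .$$
For $i\notin I$ and large $k$, the point $z_i^k$ is interior to $J_i$. Hence the $i$th condition (2.1) for $f_{\eta^k,g}$ extends from $B_i$ to $K_i$. Proposition 3.3 now shows that $z\in L(f,K)$.

Let $r\downarrow0$. Since $L(f,K)$ is closed, it contains a point $z^*$ with each $z_i^*$ between $0$ and $y_i$. As $z^*$ is a solution and $y$ is Pareto minimal, $z^*=y$.

*Part (b), necessity.* Suppose that $(a_i-b_i)[f_i(a)-f_i(b)]\le0$ for all $i$, with strict inequality for $i=j$. Set $c_j=a_j$ and $c_i=b_i$ for $i\ne j$. Define
$$\tilde f(x)=f(x+c)-f(a),\qquad a'=a-c,\qquad b'=b-c,$$
and let $K_i$ be the interval with endpoints $a_i'$ and $b_i'$.

We have $\tilde f_i(b')(a_i'-b_i')\ge0$ for all $i$, strictly for $i=j$. Moreover, $b_i'=0$ for $i\ne j$, and $g_j(b_j',\varepsilon_j)\to0$ as $\varepsilon_j\to0$. Hence $b'$ solves the regularized problem for all small $\varepsilon$, and $L(\tilde f,K)=\{b'\}$.

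On the other hand, $a'$ is a solution because $\tilde f(a')=0$. A minimizer $y$ of $\sum_i|y_i|$ over the solutions with $|y|\le|a'|$ is Pareto minimal. It has $y_j=0\ne b_j'$, so $y\notin L(\tilde f,K)$.

*Part (c), sufficiency.* We prove the stronger inclusion $A(f,K)\subseteq P(f,K)$. Assume (3.1), and suppose that a solution $y$ satisfies $|y|\le|x^*|$ and $d=x^*-y\ne0$. Let $M_{\gamma\gamma}$ be the core.

We first show, by induction in the order of deletion, that each $i\notin\gamma$ satisfies
$$d_i=0\quad\text{and}\quad x_i^k=x_i^*\ \text{ for large }k. \tag{4.4}$$
The function $f_i$ depends only on coordinates deleted before $i$. By the induction hypothesis, $f_i(x^k)=f_i(x^*)=f_i(y)=:\mu$ for large $k$.

By (2.2), $d_i\mu\ge0$, so Proposition 3.2(ii) forces $d_i=0$. If $\mu\ne0$, Proposition 3.2(i) gives $x_i^k=x_i^*$. If $\mu=0$, then (2.1) and the sign condition in (3.1) give $x_i^k(t-x_i^k)\ge0$ for all $t\in K_i$. This means that $x_i^k=p_i$ for large $k$, and again $x_i^k=x_i^*$. So (4.4) holds.

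Fix a large $k$ and put $u=y-x^k$. By (4.4), $d$ and $u$ vanish outside $\gamma$. Since $Md=f(x^*)-f(y)$, (2.2) gives $d_i(Md)_i\le0$ for all $i$. If $d_i\ne0$, then (2.2) and Proposition 3.2(ii) give
$$d_i(Mu)_i=d_if_i(y)-d_if_i(x^k)>0 .$$
If $d_i=0$, then Proposition 3.2(i) and (2.1) give
$$u_i(Md)_i=(x_i^*-x_i^k)f_i(x^*)+(x_i^k-y_i)f_i(y)\ge0 .$$
Thus $d_\gamma$ and $u_\gamma$ satisfy (4.1) for $M_{\gamma\gamma}$, contradicting Lemma 4.2(a).

*Part (c), necessity.* By taking $K_i=\{0\}$ for $i\notin\gamma$, we may assume that $M$ is its own core. So $M$ has no zero row and is not row sufficient. Take $d,u$ from Lemma 4.2(b), scaled so that $\|d\|_\infty\le1$. After replacing $u$ by $u-\theta Md$ with small $\theta>0$, we have
$$d_i(Mu)_i<0\ \text{ if }d_i\ne0,\qquad u_i(Md)_i<0\ \text{ if }(Md)_i\ne0 .$$
These conditions on $u$ are open. Since no row of $M$ vanishes, we may also arrange that $(Mu)_i\ne0$ for all $i$.

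Put $x^*=-2\operatorname{sign}(Mu)$ and $f(x)=M(x-x^*)$. If $(Md)_i=0$, let $K_i=[x_i^*-1,x_i^*+1]$. Otherwise, let $K_i$ have endpoints $x_i^*$ and $x_i^*+\operatorname{sign}u_i$.

For large $k$, the points $z^k=x^*+u/k$ lie in $K$ and satisfy $z_i^kf_i(z^k)<0$ for all $i$. Proposition 3.3 with $I=\{1,\dots,n\}$ gives $x^*\in L(f,K)$.

Now consider $y=x^*-d$. If $(Md)_i=0$, then $y_i\in K_i$ and $f_i(y)=0$. If $(Md)_i\ne0$, then $d_i=0$, so $y_i=x_i^*$, and $f_i(y)=-(Md)_i$ has the sign of $u_i$. In both cases (2.1) holds, so $y$ is a solution. Every nonzero $d_i$ has the sign of $x_i^*$ and modulus at most $1$. Therefore $|y|\le|x^*|$ and $|y|\ne|x^*|$, so $x^*\notin P(f,K)$.

*Part (d).* By (b), it is enough to prove $A(f,K)\subseteq P(f,K)$. Again assume (3.1), and let a solution $y$ satisfy $|y|\le|x^*|$ and $d=x^*-y\ne0$. Because the solution set is convex, we may move $y$ along the segment toward $x^*$ and make $d$ as short as we wish. By (2.2) and monotonicity,
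$$0\le\langle f(y),d\rangle\le\langle f(x^*-td),d\rangle\le\langle f(x^*),d\rangle\le0\qquad(0\le t\le1). \tag{4.5}$$

We claim that there is a monotone $F:R^n\to R^n$ that agrees with $f$ near $x^*$ and satisfies
$$F(x^*-td)=f(x^*)+t[f(y)-f(x^*)]\quad\text{for all }t\ge0 .$$
If $f$ is analytic, (4.5) implies $\langle f(x^*-td),d\rangle=0$ for all real $t$. Lemma 4.3 then shows that $F=f$ works.

If $f$ is piecewise affine, the map $w\mapsto f(x^*+w)-f(x^*)$ agrees on a ball about $0$ with a positively homogeneous map $H$ on $R^n$. By scaling, $H$ is monotone. Take $d$ short enough to lie in that ball, and put $F(x)=f(x^*)+H(x-x^*)$. This proves the claim.

By (4.5), $\langle F(x^*-td),d\rangle=0$ for all $t\ge0$. Hence, for a fixed large $k$,
$$\begin{aligned}0&\le\langle f(x^k)-F(x^*-td),\,x^k-x^*+td\rangle\\&=\langle f(x^k)-f(x^*),x^k-x^*\rangle+t\big[\langle f(x^k),d\rangle-\langle f(y)-f(x^*),x^k-x^*\rangle\big].\end{aligned}$$
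Letting $t\to\infty$ shows that the bracket is nonnegative. With Proposition 3.2(i) and (4.5), this gives
$$\langle f(x^k),d\rangle\ge\langle f(y),x^k-x^*\rangle=\langle f(y),x^k-y\rangle\ge0 .$$
But $\langle f(x^k),d\rangle<0$ by Proposition 3.2(ii), a contradiction. $\square$

Parts (b) and (c) together characterize sufficient matrices.

**Corollary 4.4.** *A $\mathbf P_0$-matrix $M$ is sufficient if and only if $L(f,K)=P(f,K)$ for every $f(x)=Mx+q$ and every box $K$.*

**Proof.** If $M$ is sufficient, apply (b) and (c). Conversely, if equality always holds, the same parts show that $M$ is column sufficient and that its core is row sufficient.

In a column sufficient matrix, a zero $i$th row forces a zero $i$th column. Indeed, if $M_{ji}\ne0$, choose $t$ with $tM_{ji}+M_{jj}<0$. The vector with entries $t$ at $i$, $1$ at $j$ and $0$ elsewhere then violates column sufficiency. Applying this at each deletion, we see that $M$ is its core bordered by zeros. So $M$ is row sufficient. $\square$

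**Corollary 4.5.** *Let $f$ be affine with a sufficient matrix, or as in Theorem 4.1(d), and assume $\mathrm{SOL}(f,K)\ne\emptyset$. Then $P(f,K)$ is nonempty, compact and connected. The sets $\overline{X_\delta}$ are compact for small $\delta$ and converge to $P(f,K)$ in the Hausdorff metric as $\delta\downarrow0$.*

*In the affine and piecewise affine cases, there are $C,\delta>0$ such that*
$$\operatorname{dist}(x(\varepsilon),P(f,K))\le C\|g(x(\varepsilon),\varepsilon)\|\quad\text{for all }\varepsilon\in(0,\delta]^n .$$
*For $g_i(t,\eta)=\eta t$, this bound is $O(\max_i\varepsilon_i)$, whatever the ratios of the parameters.*

**Proof.** We first check that $S=\mathrm{SOL}(f,K)$ is a finite union of polyhedra. For affine or piecewise affine $f$, this follows from (2.1). In the analytic case, $S$ is convex and (4.5) applies to any two of its points. By analyticity and Lemma 4.3, $f$ is affine on each segment in $S$, so it agrees on $S$ with an affine map $\ell$. By analyticity, $f=\ell$ on the affine hull $E$ of $S$. Thus $S=E\cap\mathrm{SOL}(\ell,K)$, which has the required form.

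Subdivide the polyhedra so that each lies in a closed orthant. Each is then the sum of a polytope and a cone, both contained in that orthant. A Pareto minimal point must belong to one of these polytopes, so $P=P(f,K)$ is bounded. It is nonempty, since it contains any minimizer of $\sum_i|x_i|$ on $S$. It is closed, since $P=L(f,K)$.

Let $V$ be an open ball containing $P$. The nested compact sets $\overline{X_\delta}\cap\partial V$ have empty intersection, so they are empty for small $\delta$. Since $X_\delta$ is connected and meets $V$, it then lies in $V$. Thus for small $\delta$ the sets $\overline{X_\delta}$ are nested, compact and connected. Their intersection $P$ is therefore connected and is their Hausdorff limit.

Finally, let $f$ be affine or piecewise affine. The set
$$\{(x,s):x\in\mathrm{SOL}(f+s,K),\ \operatorname{sign}s=\operatorname{sign}x\}$$
is a finite union of nonempty sets $Q$, each defined by finitely many weak or strict linear inequalities. Each $\overline Q$ is a polyhedron. By the proofs of (c) and (d),
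$$Z_Q:=\{x:(x,0)\in\overline Q\}\subseteq A(f,K)\subseteq P.$$
As $\varepsilon\to0$, the points $x(\varepsilon)$ stay bounded, and so $g(x(\varepsilon),\varepsilon)\to0$. Hence, for small $\varepsilon$, the pair $(x(\varepsilon),g(x(\varepsilon),\varepsilon))$ lies only in sets $Q$ with $Z_Q\ne\emptyset$. Hoffman's bound for these finitely many polyhedra $\overline Q$ gives the estimate. $\square$

Part (b) resembles the theorem of Arrow, Barankin and Blackwell [2], which approximates the Pareto points of a compact convex set by minimizers of positively weighted sums. Here the solution set need not be convex, and the regularized problems need not be minimization problems.

We finish with three examples on the sharpness of Theorem 4.1.

**Example 4.6** (equality in (a)). Let $K=R^n_+$, and let $U\subseteq K$ be any nonempty closed set with $U+R^n_+=U$. Put
$$f(x)=-\operatorname{dist}(x,U)\,\mathbf e.$$
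The distance to $U$ is nonincreasing in each coordinate. So $\operatorname{dist}(x,U)<\operatorname{dist}(y,U)$ forces $x_i>y_i$ for some $i$, and it follows that $f$ is a $\mathbf P_0$-function. Clearly $\mathrm{SOL}(f,K)=U$.

We claim that $L(f,K)=W(U)$. If $0\in U$, both sets are $\{0\}$. Otherwise, let $x\in W(U)$ and $0<\theta<1$. Definition 2.1 gives $\theta x\notin U$, so $\theta x+\eta\mathbf e\notin U$ for some $\eta\in(0,1-\theta)$. Let $b$ be the first point of $U$ on the segment from $\theta x+\eta\mathbf e$ to $x+\eta\mathbf e$. Proposition 3.3, applied to points preceding $b$ with $I=\{1,\dots,n\}$, gives $b\in L(f,K)$. Letting $\theta\uparrow1$ yields $x\in L(f,K)$. The reverse inclusion is (a).

**Example 4.7** (no limit is Pareto minimal). Let $K=R^3_+$, $g_i(t,\eta)=\eta t$, and
$$f(x)=(x_1+x_2-x_3,\ -x_1,\ x_1+x_2-1).$$
Every principal minor of the matrix of $f$ is $0$ or $1$. With $\alpha=1+\varepsilon_2+\varepsilon_1\varepsilon_2$, direct substitution gives
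$$x(\varepsilon)=\frac{(\varepsilon_2,\,1,\,\alpha)}{1+\varepsilon_2+\varepsilon_3\alpha}.$$
Hence $L(f,K)=\{(0,1,1)\}$, although $(0,1,0)$ is a solution. So for a general $\mathbf P_0$-matrix, there may be no choice of rates that leads to a Pareto minimal limit.

**Example 4.8** (smoothness is not enough in (d)). Let $\rho$ be a nondecreasing $C^\infty$-function vanishing exactly on $(-\infty,0]$. Let $K=R^2_+$ and
$$f(x)=-\int_0^1\rho(1-x_1-sx_2)\,(1,s)\,ds .$$
This is the gradient of a convex $C^\infty$-function. On $K$, it vanishes when $x_1\ge1$, and both of its components are negative when $x_1<1$. Thus $\mathrm{SOL}(f,K)=[1,\infty)\times R_+$ and $P(f,K)=\{(1,0)\}$. However, Proposition 3.3 with $z^k=(1-1/k,t)$ shows that $(1,t)\in L(f,K)$ for every $t>0$.

It would be interesting to find a nonlinear form of row sufficiency that extends the equivalence in Theorem 4.1(c) and covers the two classes in (d).
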